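# OPTIMAL CONSTELLATIONS FOR CONVEX DATA DETECTION IN MIMO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask which constellation should be transmitted when a large MIMO receiver solves least squares over a convex set and then rounds. The channel is i.i.d. complex Gaussian with $\delta$ receive antennas per user, the number of users tends to infinity, and ambiguous decisions count as errors. We maximize the high-SNR exponent of the symbol error probability over all equiprobable $M$-point constellations and all compact convex relaxations. For every $\delta>1/2$ we find the maximum, with its constant, as $M\to\infty$. PAM is asymptotically optimal up to $\delta=23/28$, and a disc of the hexagonal lattice is for $\delta>1$. In between, every asymptotically optimal constellation spreads its outer symbols along an *equilateral triangle*. For square systems the required SNR grows as $M^{4/3}$, against $M^{3/2}$ for QAM and $M^2$ for PSK. When $3\mid M$ and $\delta\le 5/6-1/M$, we find the optimum exactly. For error probabilities at most $1/M$, we show that no nondegenerate separable convex regularizer improves the optimal growth rates. We also find the optimal growth rate when the symbols need not be equiprobable.

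## 1. INTRODUCTION

A MIMO receiver observes $\mathbf y=\mathbf A\mathbf x_0+\mathbf z\in\mathbb C^m$ and must find $\mathbf x_0\in\mathcal D^n$, where $\mathcal D\subset\mathbb C$ is a finite constellation. The convex decoder minimizes $\|\mathbf y-\mathbf A\mathbf x\|$ over $\mathbf S^n$, for a convex set $\mathbf S\supseteq\mathcal D$, and rounds each entry.

For standard constellations this decoder is well understood. Its error rate is known for PAM and QAM [2, 3], and for BPSK the number of errors has a Poisson limit [4]. Abbasi, Salehi and Hassibi [1] gave a formula for general symmetric pairs $(\mathcal D,\mathbf S)$ and used it to compare two relaxations of PSK. Regularized versions are analyzed in [5, 6]. Celentano and Montanari [7] bound the mean square error that any convex penalty can reach for a given real prior. In all these works the signal distribution is given.

The formula of [1] makes it possible to optimize $\mathcal D$ as well. For the scalar Gaussian channel this design problem is classical, and the asymptotic answer is a round piece of the hexagonal lattice [8, 9]. For the convex decoder we know of no earlier treatment. The problem is different because, at high SNR, the constraint helps only at symbols on the boundary of $\mathbf S$, and an efficient packing has few of those.

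Our main result resolves this trade-off for equiprobable symbols as their number grows. It rests on an angle count for the recovery threshold and on a sharp discrete form of an inequality of Sachs for convex curves [10, 11]. A flux argument then extends the resulting growth rates to finite SNR and to nondegenerate separable convex regularizers. Finally, we determine how the rates change under probabilistic shaping.

## 2. PROBLEM SETUP

**Notations** We write $j$ for the imaginary unit and identify $\mathbb C^n$ with $\mathbb R^{2n}$ through $\langle \mathbf u,\mathbf v\rangle=\operatorname{Re}\mathbf u^*\mathbf v$. The variable $H\sim\mathcal N_{\mathbb C}(0,2)$ is a standard Gaussian in the plane, independent of the symbol $X$. The Gaussian tail function is $Q$, the projection onto $\mathbf S$ is $\mathcal P_{\mathbf S}$, and $a_+=\max(a,0)$. Positive constants $c,C$ may change from line to line. We put $c_0=\sqrt3/(4\pi)$.

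**Setup** The entries of $\mathbf A$, $\mathbf z$ and $\mathbf x_0$ are independent, with laws $\mathcal N_{\mathbb C}(0,1/n)$, $\mathcal N_{\mathbb C}(0,\sigma^2)$ and $p_X$. The support $\mathcal D$ of $p_X$ is finite, has at least two points, and has minimum distance $d$. We set $\mathcal E=\mathbb E|X|^2$ and $\mathrm{SNR}=\mathcal E/\sigma^2$. The limit $n\to\infty$, $m/n\to\delta\in(0,\infty)$ is always taken first.

**Estimator** Let $\mathbf S\subset\mathbb C$ be compact and convex, and let $f:\mathbf S\to\mathbb R$ be continuous and convex. Neither depends on $n$ or $\mathbf A$. The receiver computes

$$\tilde{\mathbf x}\in\arg\min_{\mathbf x\in\mathbf S^n}\ \tfrac12\|\mathbf y-\mathbf A\mathbf x\|^2+\sum_{i=1}^n f(x_i)\tag{1}$$

and applies a slicer $\mathbb C\to\mathcal D$ to each entry. The Convex Decoder Algorithm (CDA) of [1] has $f=0$, $\mathbf S\supseteq\mathcal D$ and the nearest-point slicer.

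**Symbol error probability** A symbol is in error if some minimizer of (1), or some way of breaking a tie in the slicer, gives a wrong decision. The probability of this event is the same for all users. Let $\overline P_e$ and $\underline P_e$ be its upper and lower limits as $n\to\infty$. The figure of merit for the CDA is

$$\Gamma=\lim_{\sigma\to0}\frac{-\log\overline P_e}{\mathrm{SNR}}.\tag{2}$$

Lemma 4.2 shows that this limit exists and that $\underline P_e$ gives the same value. Thus a small error probability $\varepsilon$ costs an SNR of about $\Gamma^{-1}\log(1/\varepsilon)$.

**Assumptions** We impose no symmetry on $\mathcal D$ or $\mathbf S$. In Theorem 3.2 only, we require the detector to be *nondegenerate*. This means that $\|\mathbf y-\mathbf A\tilde{\mathbf x}\|^2/n$ has a positive limit, and that the limiting law of $\tilde x_1$ puts no mass on the discontinuities of the slicer. The first condition is automatic when $f$ has a unique minimizer.

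### 2.1. Modulations

Besides PAM, PSK and square QAM, we use two families.

**Hexagonal disc:** $\mathcal H_M$ consists of $M$ points nearest to the origin in the hexagonal lattice of unit spacing.

**Triangle with a core:** For $b\le M$ divisible by 3, take an equilateral triangle of perimeter $b$ centered at the origin. Place $b$ symbols on it at unit spacing, corners included, and add the core $\mathcal H_{M-b}$. We call the result $\mathcal T_{M,b}$, and we call $\mathcal T_{M,M}$ the *hollow triangle*. If $b/\sqrt M$ is large enough, the core lies well inside the triangle and $d=1$.

## 3. MAIN RESULT

Let $\Gamma^*(M,\delta)$ be the supremum of $\Gamma$ over all equiprobable $M$-point constellations $\mathcal D$ and all compact convex $\mathbf S\supseteq\mathcal D$. Constellations named below are decoded over their convex hulls unless stated otherwise.

**Theorem 3.1.** *(Optimal constellations for the CDA)*

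*(i) If $M\ge3$ and $\delta\le 5/6-1/M$, then*

$$\Gamma^*(M,\delta)\le\max\left\{\frac{3\left(\delta-\frac12+\frac1{2M}\right)_+}{M^2-1},\ \frac{27\left(\delta-\frac34+\frac1M\right)_+}{2(M^2+9)}\right\}.\tag{3}$$

*Equality holds when $3\mid M$. The two terms are attained by $M$-PAM and by the hollow triangle.*

*(ii) Fix $\delta>1/2$ and let $M\to\infty$. Then, up to a factor $1+o(1)$:*

| Range | $\Gamma^*(M,\delta)$ | Attained by |
|---|---|---|
| $\frac12<\delta\le\frac{23}{28}$ | $3(\delta-\frac12)\,M^{-2}$ | $M$-PAM |
| $\frac{23}{28}\le\delta\le\frac56$ | $\frac{27}{2}(\delta-\frac34)\,M^{-2}$ | $\mathcal T_{M,b}$, $b\sim M$ |
| $\frac56\le\delta<1$ | $\frac1{32}(1-\delta)^{-2}M^{-2}$ | $\mathcal T_{M,b}$, $b\sim6(1-\delta)M$ |
| $\delta=1$ | $\frac18c_0^{-2/3}M^{-4/3}$ | $\mathcal T_{M,b}$, $b\sim3c_0^{1/3}M^{2/3}$ |
| $\delta>1$ | $\frac{\pi}{\sqrt3}(\delta-1)\,M^{-1}$ | $\mathcal H_M$ |

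*(iii) Let $23/28<\delta\le1$, and take any sequence of such designs with $\Gamma\sim\Gamma^*$, scaled so that $d=1$. Then the number $b$ of symbols on the boundary of $\operatorname{conv}\mathcal D$ behaves as in the table. After rotation and division by $b$, the empirical law of these symbols converges to arc length on the centered equilateral triangle of perimeter one. The share of the energy in the other symbols tends to $0$ if $\delta<1$ and to $2/3$ if $\delta=1$.*

**Remark 1.** (Why a triangle) For a non-collinear equiprobable constellation decoded over its hull, we will show that

$$\Gamma=\frac{d^2}{4\mathcal E}\left(\delta-1+\frac{b+4}{4M}\right)_+ .\tag{4}$$

The recovery threshold thus depends on how many symbols lie on the boundary, and not on the shape of the boundary. These symbols should therefore lie on the convex curve of given length with the smallest moment of inertia, which is the equilateral triangle.

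### 3.1. Comparison with PSK and QAM

For $M$-PSK, (4) gives $\Gamma=\sin^2(\pi/M)(\delta-\frac34+\frac1M)_+$, in agreement with [1]. The hollow triangle has the same threshold. Above it, the triangle is better for every $M\ge6$ divisible by 3, by a factor tending to $27/(2\pi^2)$, or 1.36 dB.

For square QAM, (4) gives $\Gamma=3(\delta-1+M^{-1/2})_+/(2M-2)$. For fixed $\delta<1$ this vanishes once $M$ is large. At $\delta=1$ it falls short of the optimum by a factor of order $M^{1/6}$, which is unbounded but grows slowly.

The gains are modest for small $M$. The case $M=16$, $\delta=0.8$ is simulated in [1]. There $\mathcal T_{16,15}$ has $\mathcal E=65/16$. In terms of $\Gamma$ it gains 0.76 dB over 16-QAM, 1.44 dB over 16-PSK, and 4.96 dB over 16-PSK with the circular relaxation.

### 3.2. Convex Regularization at Finite SNR

One might hope to beat these growth rates by tuning $\mathbf S$, $f$ and the slicer to the noise level. The next theorem rules this out for nondegenerate detectors. Put $\alpha(\delta)=2$, $4/3$, $1$ for $\delta<1$, $\delta=1$, $\delta>1$, respectively.

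**Theorem 3.2.** *(Separable convex detectors) For every $\delta>0$ there are $c_\delta>0$ and $M_0$ with the following property. Let $M\ge M_0$ and $0<\varepsilon\le1/M$. If a nondegenerate detector (1) achieves $\underline P_e\le\varepsilon$ with an equiprobable $M$-point constellation, then*

$$\mathrm{SNR}\ge c_\delta\,M^{\alpha(\delta)}\log(1/\varepsilon).$$

*Conversely, for $\delta>1/2$, the CDA with the constellations of Theorem 3.1(ii) achieves $\overline P_e\le\varepsilon$ whenever $\mathrm{SNR}\ge C_\delta M^{\alpha(\delta)}\log(1/\varepsilon)$.*

We do not determine the best constant for regularized detectors, and we do not treat non-separable penalties.

### 3.3. Probabilistic Shaping

Let $\Gamma^{\rm sh}(M,\delta)$ be the supremum of $\Gamma$ over all finitely supported $p_X$ with entropy at least $\log M$ and all compact convex $\mathbf S\supseteq\mathcal D$.

**Theorem 3.3.** *(Shaping for the CDA) If $\delta\le1/4$, then $\Gamma^{\rm sh}=0$. If $\delta>1/4$, then $\Gamma^{\rm sh}(M,\delta)=M^{-1/\varphi(\delta)+o(1)}$ as $M\to\infty$, where*

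$$\varphi(\delta)=\begin{cases}2\delta-\frac12,&\frac14<\delta\le\frac12,\\[2pt] \frac12,&\frac12\le\delta\le\frac58,\\[2pt] \frac{4\delta-1}3,&\frac58\le\delta\le1,\\[2pt] 1,&\delta\ge1.\end{cases}$$

The function $\varphi$ plays the role of a multiplexing gain per user. Without shaping, the corresponding gain for $\delta>1/2$ is $1/\alpha(\delta)$, which jumps from $1/2$ to $3/4$ to $1$ at $\delta=1$.

## 4. PROOFS

### 4.1. Reduction to a Scalar Channel

For an $\mathbf S$-valued random variable $Y$, defined jointly with $(X,H)$, let

$$J_\sigma(Y)=\sqrt{\delta(\sigma^2+\mathbb E|Y-X|^2)}-\tfrac1{\sqrt2}\,\mathbb E\langle H,Y-X\rangle ,$$

and consider the convex problem

$$\min_Y\ \tfrac12J_\sigma(Y)_+^2+\mathbb Ef(Y).\tag{5}$$

By Jensen's inequality, $Y$ may be taken to be a function of $(X,H)$. A minimizer $Y^*$ exists by weak compactness. Define $\rho\ge0$, $t>0$ and $\kappa\ge0$ by

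$$\rho=J_\sigma(Y^*)_+,\qquad 2\delta t^2=\sigma^2+\mathbb E|Y^*-X|^2,\qquad\kappa=\frac{\rho}{\sqrt2\,t}.\tag{6}$$

The gradient of the first term of (5) at $Y^*$ is $\kappa(Y^*-X-tH)$. So if $\rho>0$,

$$Y^*=\eta(X+tH),\qquad\eta(u)=\arg\min_{x\in\mathbf S}\ \tfrac12|u-x|^2+f(x)/\kappa.\tag{7}$$

If $\rho=0$, then $Y^*$ minimizes $f$ almost surely. This is impossible when $f$ has a unique minimizer, because $J_\sigma$ is positive at constants.

**Proposition 4.1.** *We have $\|\mathbf y-\mathbf A\tilde{\mathbf x}\|^2/n\to\rho^2$ in probability. If $\rho>0$, the first entries of all minimizers of (1) agree up to $o_P(1)$, and $(x_{0,1},\tilde x_1)$ converges in law to $(X,\eta(X+tH))$.*

For $f=0$ and symmetric designs, this is the formula of [1], with $t=1/(\tau^*\sqrt\delta)$ in their notation. The ridge case is in [5]. We include a proof because our converses need arbitrary designs. The passage to a real matrix follows the plan of [1], and the last step is a leave-one-out argument in the spirit of [4].

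*Proof.* Assume $f\ge0$. Let $F(\mathbf w)=\sum_if(x_{0,i}+w_i)$ on $\mathbf S^n-\mathbf x_0$, and $F=\infty$ elsewhere. For a real $2m\times2n$ matrix $\mathbf G$, $\omega\in\mathbb C$ and $\nu>0$, put

$$\Phi_{\mathbf G}(\omega,\nu)=\min_{\mathbf w}\ \frac{\|\omega\mathbf z-\mathbf G\mathbf w\|^2}{2\nu}+F(\mathbf w).$$

*Step 1: a real matrix.* Let $\mathbf B$ have i.i.d. $\mathcal N(0,\frac1{2n})$ entries. We claim that $\Phi_{\mathbf A}-\Phi_{\mathbf B}=o_P(n)$. Absorb $\omega$ and $\nu$ into $\mathbf z$ and $F$, and condition on $\mathbf x_0$ and on a $\mathbf z$ with $\|\mathbf z\|^2=O(n)$. Add $\lambda\|\mathbf w\|^2/2$ with $\lambda=n^{-1/2}$, which changes the minimum by $O(\sqrt n)$.

Suppose first that $F$ is replaced by a smooth convex function between $0$ and $F+1$. Let $\mathbf w$ be the minimizer, $\mathbf r=\mathbf z-\mathbf G\mathbf w$, and $\mathbf K=(\mathbf G^T\mathbf G+\nabla^2F+\lambda\mathbf I)^{-1}$. The second derivative of $\Phi_{\mathbf G}$ in a matrix direction $\Delta$ is

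$$\|\Delta\mathbf w\|^2-\|\mathbf K^{1/2}(\mathbf G^T\Delta\mathbf w-\Delta^T\mathbf r)\|^2 .$$

Let $\Delta$ be an independent copy of $\mathbf A$ or of $\mathbf B$. Each of $\Delta\mathbf w$ and $\Delta^T\mathbf r$ has the same law in the two cases. The matrix $2n\,\mathbb E(\Delta^T\mathbf r)(\Delta\mathbf w)^T$ equals $\mathbf w\mathbf r^T-(j\mathbf w)(j\mathbf r)^T$ for $\mathbf A$, and $\mathbf w\mathbf r^T$ for $\mathbf B$. Gaussian integration by parts along $\mathbf G=\sqrt\theta\,\mathbf A+\sqrt{1-\theta}\,\mathbf B$ therefore gives

$$\frac{d}{d\theta}\,\mathbb E\Phi_{\mathbf G}=-\frac1{2n}\,\mathbb E\langle j\mathbf r,\mathbf G\mathbf K(j\mathbf w)\rangle .$$

We have $\|\mathbf G\mathbf K\|\le\lambda^{-1/2}$ and $\sqrt\lambda\,\|\mathbf r\|\|\mathbf w\|\le\Phi_{\mathbf G}$. Evaluating at a fixed feasible point gives $\mathbb E\Phi_{\mathbf G}^2=O(n^2)$. Hence the two means differ by $O(1/\lambda)$.

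The gradient of $\Phi_{\mathbf G}$ in $\mathbf G$ has norm $\|\mathbf r\|\|\mathbf w\|$, so the Poincaré inequality bounds both variances by $O(n/\lambda)=o(n^2)$. These bounds are uniform in the smooth function. They pass to $F$ by dominated convergence along mollified Lipschitz envelopes of $F$, which proves the claim.

*Step 2: the value.* We use the convex Gaussian min-max theorem [12]. Let $\chi$ be continuous and convex-concave on a product of compact convex sets, and let $\mathbf G,\mathbf g,\mathbf h$ be standard Gaussian. The theorem bounds the probability that $\min_{\mathbf w}\max_{\mathbf u}(\mathbf u^T\mathbf G\mathbf w+\chi)$ is farther than $\epsilon$ from a given number. The bound is twice the probability that $\min_{\mathbf w}\max_{\mathbf u}(\|\mathbf w\|\mathbf g^T\mathbf u+\|\mathbf u\|\mathbf h^T\mathbf w+\chi)$ is at least $\epsilon$ from that number.

Apply this, with scaling $-1/\sqrt{2n}$, to $\chi=\langle\mathbf u,\omega\mathbf z\rangle-\nu\|\mathbf u\|^2/2+F(\mathbf w)$. The restriction $\|\mathbf u\|\le C\sqrt n$ is inactive in both problems with probability tending to one. The auxiliary value is

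$$\min_{\mathbf w}\ \frac1{2\nu}\left(\Big\|\omega\mathbf z-\frac{\|\mathbf w\|\mathbf g}{\sqrt{2n}}\Big\|-\frac{\langle\mathbf h,\mathbf w\rangle}{\sqrt{2n}}\right)_+^2+F(\mathbf w).$$

After division by $n$, and up to $o_P(1)$, this equals

$$V(\omega,\nu)=\min_Y\ \frac{J_{|\omega|\sigma}(Y)_+^2}{2\nu}+\mathbb Ef(Y),$$

computed with the empirical law of $(x_{0,i},h_i)$ in place of the law of $(X,H)$. Coupling two laws and keeping the same $Y$ shows that this minimum is continuous in the 2-Wasserstein distance. Thus $\Phi_{\mathbf A}(\omega,\nu)/n\to V(\omega,\nu)$ in probability.

*Step 3: the residual.* The functions $\Phi_{\mathbf A}$, and hence $V$, are convex in $(\omega,\nu)$. Freezing the minimizer at $(1,1)$ gives each of them a $C^1$ majorant that touches it there. So they are differentiable at $(1,1)$, and by convexity their gradients converge. With $\mathbf r=\mathbf y-\mathbf A\tilde{\mathbf x}$, this says that

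$$\|\mathbf r\|^2/n\to\rho^2,\qquad\mathbf z^*\mathbf r/n\to\kappa\sigma^2\qquad\text{in probability.}\tag{8}$$

The argument is unaffected if one column is deleted and $\sigma$ is replaced by $\sigma_n\to\sigma$.

*Step 4: one entry.* Let $\rho>0$ and write $\mathbf A=[\mathbf a,\mathbf A']$. Let $\phi(\boldsymbol\zeta)$ be the optimal value for users $2,\dots,n$ when the noise is $\boldsymbol\zeta$. This is a Moreau envelope, so its gradient, the residual $\mathbf r(\boldsymbol\zeta)$, is 1-Lipschitz. Put $g(v)=\phi(\mathbf z-\mathbf av)$. The possible values of $\tilde x_1-x_{0,1}$ are the minimizers of $g(v)+f(x_{0,1}+v)$ over $\mathbf S-x_{0,1}$.

Fix $v$, and put $\boldsymbol\zeta=\mathbf z-\mathbf av$ and $\sigma_n^2=\sigma^2+|v|^2/n$. Then $\mathbf a=-\bar v\boldsymbol\zeta/(n\sigma_n^2)+\tilde{\mathbf a}$, where $\tilde{\mathbf a}$ is independent of $\boldsymbol\zeta$ and has i.i.d. $\mathcal N_{\mathbb C}(0,\sigma^2/(n\sigma_n^2))$ entries. By (8),

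$$\nabla g(v)=-\mathbf a^*\mathbf r(\boldsymbol\zeta)\ \Rightarrow\ \mathcal N_{\mathbb C}(\kappa v,\rho^2).\tag{9}$$

Now condition on $(\mathbf A',\mathbf z,\mathbf x_0)$. As a function of $\mathbf a$, the difference $\nabla g(v)-\nabla g(0)$ has local Lipschitz constant at most $2|v|\|\mathbf a\|$. By the Poincaré inequality it equals its conditional mean $\mu_n$ up to $o_P(1)$. Conditionally, $\nabla g(0)$ is $\mathcal N_{\mathbb C}(0,\rho^2+o_P(1))$. Comparing characteristic functions with (9) gives $\mu_n\to\kappa v$ in probability.

Since $\nabla g$ is $\|\mathbf a\|^2$-Lipschitz, it follows that, uniformly on bounded sets,

$$g(v)=\tfrac\kappa2|v-tH_n|^2+\text{const}+o_P(1),\qquad H_n=-\nabla g(0)/(\kappa t).$$

Here $(x_{0,1},H_n)\Rightarrow(X,H)$. By strong convexity of the quadratic, every minimizer satisfies $\tilde x_1=\eta(x_{0,1}+tH_n)+o_P(1)$. ∎

### 4.2. The Exponent and the Threshold

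For the CDA, let $T_x$ be the closed cone generated by $\mathbf S-x$, and put

$$\delta_x=\tfrac12\mathbb E|\mathcal P_{T_x}(H)|^2,\qquad\delta^*=\mathbb E\,\delta_X .$$

Thus $2\delta_x$ is the statistical dimension of $T_x$ [13].

**Lemma 4.2.** *For the CDA, $\Gamma=d^2(\delta-\delta^*)_+/(4\mathcal E)$, whether (2) is taken with $\overline P_e$ or $\underline P_e$. Moreover, $\overline P_e\le e^{-\Gamma\cdot\mathrm{SNR}}$ at every SNR.*

*Proof.* Put $W_t=\mathcal P_{\mathbf S}(X+tH)-X$. Then $|W_t|^2\le\langle tH,W_t\rangle\le t|\mathcal P_{T_X}(H)||W_t|$, and $W_t/t\to\mathcal P_{T_X}(H)$ in $L^2$ as $t\to0$.

*The case $\delta\ge\delta^*$.* Every $Y$ satisfies $\mathbb E\langle H,Y-X\rangle\le(2\delta^*\,\mathbb E|Y-X|^2)^{1/2}$, so $\rho>0$. By (6),

$$\sigma^2/t^2=2\delta-\mathbb E|W_t|^2/t^2\ge2(\delta-\delta^*).$$

As $\sigma\to0$, $t$ stays bounded and $\sigma^2/t^2\to2(\delta-\delta^*)$. Indeed, this holds along any sequence with $t\to0$. Along a sequence with $t$ bounded below, $\sigma^2/t^2\to0$, which forces $\delta=\delta^*$.

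Since $|W_t|\le t|H|$, Proposition 4.1 gives $\overline P_e\le\mathbb P(t|H|\ge d/2)=e^{-d^2/(8t^2)}$.

For the lower bound, take symbols $x,x'$ at distance $d$. For $0<\gamma<d/2$, let $u\in\mathbf S$ be the point between them at distance $d/2+\gamma$ from $x$. Projection onto $\mathbf S$ maps the open disc of radius $\gamma$ about $u$ into itself, and every point of this disc is closer to $x'$ than to $x$. Hence

$$\underline P_e\ge p_X(x)\,\frac{\gamma^2}{2t^2}\,e^{-(d/2+2\gamma)^2/(2t^2)}.$$

Let $\sigma\to0$ and then $\gamma\to0$.

*The case $\delta<\delta^*$.* We show that $\underline P_e=1$ for small $\sigma$. Let $k\in\{1,2\}$ be the dimension of $\mathbf S$, so that $2\delta<2\delta^*\le k$. Choose a point $u$ and a centered $k$-dimensional ball $B$ with $u+B\subseteq\mathbf S$. The set $\mathbf S_\theta=(1-\theta)\mathbf S+\theta u$ satisfies $\mathbf S_\theta+\theta B\subseteq\mathbf S$.

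As $t\to0$, $J_0(X+W_t)/t\to\sqrt{2\delta\delta^*}-\sqrt2\,\delta^*<0$. By continuity, problem (5) for $\mathbf S_\theta$ has $\rho=0$ when $\theta$ and $\sigma$ are small. Fix the first entry at a wrong symbol. By (8), with the first column deleted, the other entries can be chosen in $\mathbf S_\theta$ so that the residual has norm $o_P(\sqrt n)$.

It remains to show that $\mathbf A'B^{n-1}$ contains a centered ball of radius $c\sqrt n$ with probability tending to one. The residual can then be cancelled inside $\mathbf S^{n-1}$, giving a minimizer with a wrong first entry.

The support function of $\mathbf A'B^{n-1}$ is a constant multiple of $N(\mathbf v)=\sum_{i\ge2}|\Pi(\mathbf a_i^*\mathbf v)|$, where $\Pi$ projects onto the span of $B$. For a unit vector $\mathbf v$, a Chernoff bound gives $\mathbb P(N(\mathbf v)\le\gamma\sqrt n)\le(C\gamma)^{k(n-1)}$. With probability tending to one, $N$ is $C\sqrt n$-Lipschitz. Take a $\gamma/(2C)$-net of the sphere with at most $(C'/\gamma)^{2m}$ points. Since $2\delta<k$, a union bound with small fixed $\gamma$ gives $N\ge\gamma\sqrt n/2$ on the whole sphere. ∎

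The cones $T_x$ are smallest for $\mathbf S=\operatorname{conv}\mathcal D$, so the hull maximizes $\Gamma$. Suppose that $\mathcal D$ is not collinear. An interior symbol has $\delta_x=1$. At a boundary symbol with interior angle $\theta_x\le\pi$, integration in polar coordinates gives

$$\delta_x=\frac14+\frac{\theta_x}{2\pi}.\tag{10}$$

The $b$ boundary angles sum to $(b-2)\pi$. For equiprobable symbols this gives $\delta^*=1-(b+4)/(4M)$, which proves (4).

If $\mathcal D$ is collinear, then $\delta_x=1/4$ at the two ends and $\delta_x=1/2$ elsewhere. For equiprobable symbols, $\delta^*=\frac12-\frac1{2M}$.

### 4.3. Proof of Theorem 3.1

We use two classical results.

*Sachs's inequality* [10, 11] (see also [14]). A closed convex plane curve of length $L$ satisfies $\oint|x|^2ds\ge L^3/54$, with equality exactly for an equilateral triangle centered at the origin. For a doubly covered segment, direct integration gives the larger bound $L^3/48$.

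*Thue's theorem* [15]. A disc of radius $R$ contains at most $(2\pi/\sqrt3+o(1))R^2$ points at mutual distance at least one. Ordering the points by modulus, any $N$ such points satisfy $\sum|x|^2\ge(c_0-o(1))N^2$. The set $\mathcal H_N$ attains this asymptotically.

**Lemma 4.3.** *Let $b\ge3$ points at mutual distance at least one lie on the boundary of a convex polygon. Then*

$$\sum|x|^2\ge\frac{b^3+9b}{54},$$

*with equality for the hollow triangle when $3\mid b$.*

*Proof.* Put $q(x)=b^2/18-|x|^2$. The claim is equivalent to $\sum(q(x)+\frac16)\le b^3/27$. Keep only the points with $q(x)+\frac16\ge0$. If at most one remains, the sum is at most $b^2/18+\frac16<b^3/27$.

Otherwise, join the remaining points in cyclic order. This gives a closed convex polygon $\mathcal C$, possibly a doubly covered segment, of some length $L$. On an edge $[x,x']$ of length $\ell\ge1$,

$$\int_{[x,x']}q\,ds=\ell\left(\frac{q(x)+q(x')}2+\frac{\ell^2}6\right)\ge\frac{q(x)+q(x')}2+\frac16.\tag{11}$$

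Summing over the edges and applying Sachs's inequality,

$$\sum\Big(q(x)+\frac16\Big)\le\oint_{\mathcal C}q\,ds\le\frac{b^2L}{18}-\frac{L^3}{54}\le\frac{b^3}{27}.\tag{12}$$

The last inequality is strict unless $L=b$. For the hollow triangle, every step is an equality. ∎

From now on $d=1$ and $\mathbf S=\operatorname{conv}\mathcal D$. Ordered collinear symbols satisfy $|x_i-x_l|\ge|i-l|$, so $\mathcal E\ge(M^2-1)/12$. PAM is therefore the best collinear constellation, and it gives the first term of (3).

For non-collinear constellations, write (4) as

$$\Gamma=\frac{(b-a)_+}{16\sum_{x\in\mathcal D}|x|^2},\qquad a=4M(1-\delta)-4.\tag{13}$$

*Part (i).* By Lemma 4.3, $\Gamma\le27(b-a)_+/(8(b^3+9b))$. The derivative of $(b-a)/(b^3+9b)$ in $b$ has the sign of $b^2(3a-2b)+9a$. The hypothesis on $\delta$ says that $a\ge2M/3$, so this is positive for $b\le M$. The bound is thus largest at $b=M$, where it equals the second term of (3). The hollow triangle attains it.

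*Part (ii).* Apply Lemma 4.3 to the boundary symbols and Thue's theorem to the others. Uniformly in $b$,

$$\sum_{x\in\mathcal D}|x|^2\ge(1-o(1))\Big(\frac{b^3}{54}+c_0M^2\Big).\tag{14}$$

Indeed, $M-b\sim M$ if $b\le M^{5/6}$, and otherwise the first term dominates. The constellation $\mathcal T_{M,b}$ attains (14) asymptotically whenever $b/\sqrt M\to\infty$. It remains to optimize $b$ in (13).

- Let $\delta<1$ and $\beta=b/M$. The best non-collinear value of $M^2\Gamma$ tends to
$$\max_{0<\beta\le1}\frac{27\,(\beta-4(1-\delta))_+}{8\beta^3}.$$
This is zero for $\delta\le3/4$. For $\delta>3/4$ the unique maximizer is $\beta=\min\{1,6(1-\delta)\}$. The maximum exceeds the PAM value $3(\delta-\frac12)$ exactly when $\delta>23/28$. This gives the first three rows.
- Let $\delta=1$ and $\beta=b/M^{2/3}$. The best value of $M^{4/3}\Gamma$ tends to $\max_{\beta>0}\beta/(16(c_0+\beta^3/54))$. The unique maximizer is $\beta=3c_0^{1/3}$, and the maximum is $c_0^{-2/3}/8$.
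- Let $\delta>1$. Then $\Gamma\le(1+o(1))(\delta-1)/(4c_0M)+O(M^{-4/3})$, and $\mathcal H_M$ attains this bound asymptotically.

*Part (iii).* In this range collinear constellations are strictly suboptimal, and the maximizers above are unique. This determines $b$ and forces asymptotic equality in (14). Hence the boundary symbols have total energy $(1+o(1))b^3/54$, and the stated energy shares follow.

The inequalities in (12) now have total slack $o(b^3)$. The curves $\mathcal C/b$ are convex and bounded. By Blaschke's selection theorem they have subsequential limits, and their arc-length measures converge weakly along these subsequences. By the equality case of Sachs's inequality, each limit is a centered equilateral triangle of perimeter one.

On that triangle $|x|^2\le1/27$, so $q\ge b^2/60$ on $\mathcal C$ for large $M$. The slack in (11) is then at least $(\ell-1)b^2/60$, which gives $\sum(\ell-1)=o(b)$. Assign to each retained point the unit arc that follows it. These arcs cover $\mathcal C$ except for length $o(b)$. So $b-o(b)$ points were retained, and they are equidistributed on the limiting triangle. ∎

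### 4.4. Proof of Theorem 3.2

The second assertion follows from Lemma 4.2 and Theorem 3.1(ii).

For the first, use Proposition 4.1 and rescale so that $t=1$. The field $\psi(u)=u-\eta(u)$ is 1-Lipschitz. It is the gradient of a convex function $\Psi$, namely the minimum value in (7). By (6),

$$\sigma^2=2(\delta-1)+\mathbb E\,Z(X,H),\qquad Z(x,h)=2\langle h,\psi(x+h)\rangle-|\psi(x+h)|^2.\tag{15}$$

Note that $Z(x,h)\le|h|^2$. The following lemma replaces the angle count. It bounds the total benefit of any convex penalty by a multiple of the perimeter of the region used.

**Lemma 4.4.** *Let $\mathcal G$ be a set of points at mutual distance at least $s$ in the disc $|x|\le R$. Then*

$$\sum_{x\in\mathcal G}\mathbb E\big[Z(x,H)\,\mathbb 1_{|H|\le s/2}\big]\le\frac{32R}s+16.$$

*Proof.* Condition on $|H|=\varrho\le s/2$. Let $\bar\psi$ be the gradient of the convex function

$$u\mapsto\min_v\ \Psi(v)+4\varrho|u-v|.$$

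Then $\bar\psi$ is Lipschitz, $|\bar\psi|\le4\varrho$, and $\bar\psi=\psi$ wherever $|\psi|\le4\varrho$. For a unit vector $e$,

$$Z(x,\varrho e)\le2\varrho\,\langle e,\bar\psi(x+\varrho e)\rangle\le2\varrho\,\langle e,\bar\psi(x+\tfrac s2e)\rangle .$$

The first inequality is clear where $|\psi|\le4\varrho$. Elsewhere its left side is at most $-8\varrho^2$ and its right side is at least $-8\varrho^2$. The second inequality holds by convexity.

The average of the last expression over $e$ is $2\varrho/(\pi s)$ times the flux of $\bar\psi$ out of the disc of radius $s/2$ about $x$. These discs have disjoint interiors, and $\operatorname{div}\bar\psi\ge0$. Their total flux is therefore at most the flux out of the disc $|u|\le R+s/2$, which is at most $2\pi(R+s/2)\cdot4\varrho$.

So the conditional sum is at most $16\varrho^2(R/s+\frac12)$. Finally, $\mathbb E|H|^2=2$. ∎

Take $s=2\sqrt{\log(1/\varepsilon)}$. By nondegeneracy, the limiting error probability is that of a decision rule applied to $X+H$. Call a symbol *good* if its conditional error probability is less than $Q(s/2)$.

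The conditional error probabilities of two symbols $x,x'$ sum to at least $2Q(|x-x'|/2)$. Hence good symbols are at mutual distance at least $s$. By Markov's inequality, the fraction of other symbols is at most $\varepsilon/Q(s/2)\le C\varepsilon^{1/3}$. Also

$$\mathbb E\big[|H|^2\mathbb 1_{|H|>s/2}\big]=(2+s^2/4)\sqrt\varepsilon\le C\varepsilon^{1/3}.$$

Define $\beta$ by $\mathcal E=s^2M^2\beta^3$. For large $M$ at least half of the symbols are good, so a packing bound gives $\mathcal E\ge cs^2M$. Thus $\beta\ge cM^{-1/3}\ge c\varepsilon^{1/3}$.

Apply Lemma 4.4 to the good symbols within radius $R=sM\beta$. The fraction of symbols outside this radius is at most $\mathcal E/R^2=\beta$. Using $Z\le|H|^2$ for all remaining terms,

$$\mathbb EZ\le32\beta+\frac{16}M+2\beta+C\varepsilon^{1/3}\le C_1\beta .$$

By (15), $0<\sigma^2\le2(\delta-1)+C_1\beta$, and so

$$\mathrm{SNR}\ge\frac{s^2M^2\beta^3}{2(\delta-1)+C_1\beta}.$$

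For $\delta\le1$ the right side is at least $s^2M^2\beta^2/C_1$. If $\delta<1$, positivity of $\sigma^2$ gives $\beta\ge2(1-\delta)/C_1$, and the bound is at least $c_\delta s^2M^2$. If $\delta=1$, then $\beta\ge cM^{-1/3}$ gives $cs^2M^{4/3}$.

For $\delta>1$ the right side increases with $\beta$, and $\beta\ge cM^{-1/3}$ gives $c_\delta s^2M$. ∎

### 4.5. Proof of Theorem 3.3

Every $T_x$ contains a ray, so $\delta^*\ge1/4$. This settles the case $\delta\le1/4$. For $\delta>1/4$, write $\varphi=\max(\varphi_1,\varphi_2)$, where

$$\varphi_1=\min\{2\delta-\tfrac12,\tfrac12\},\qquad\varphi_2=\min\{\tfrac{4\delta-1}3,1\}.$$

*Upper bound on $\Gamma^{\rm sh}$.* We may assume that $d=1$, $\mathbf S=\operatorname{conv}\mathcal D$ and $\delta>\delta^*$. We give each symbol a label $k(x)$.

If $\mathcal D$ is collinear, let $k=0$ at the ends and $k=1$ elsewhere. Then $\delta_x=(1+k(x))/4$, so $\frac12\mathbb Ek(X)\le\varphi_1$.

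Otherwise, let $k=0$ at the corners with angle below $3\pi/4$, of which there are at most seven. Let $k=1$ on the rest of the boundary and $k=2$ inside. By (10), $\delta_x\ge\frac14+\frac38k(x)$, so $\frac12\mathbb Ek(X)\le\varphi_2$.

In both cases, a disc of radius $R$ contains at most $C(1+R)^k$ symbols with label $k$. For $k=1$ this holds because these symbols lie on a convex curve of length at most $2\pi R$. With $\Lambda=1+\mathcal E$, it follows that

$$\sum_{x\in\mathcal D}\Lambda^{-k(x)/2}e^{-|x|^2/\Lambda}\le C.$$

Gibbs' inequality then gives

$$\log M\le\log C+\tfrac12\mathbb Ek(X)\log\Lambda+\mathcal E/\Lambda\le\varphi\log(1+\mathcal E)+C'.$$

Hence $\Gamma\le\delta/(4\mathcal E)=O(M^{-1/\varphi})$.

*Lower bound on $\Gamma^{\rm sh}$.* For $0<\lambda<2\varphi_1$, put mass $1-\lambda$ at $0$, spread mass $\lambda$ uniformly on $\{1,\dots,N\}$, and take $\mathbf S=[0,N]$. Then $\delta^*\le(1+\lambda)/4<\delta$, the entropy is at least $\lambda\log N$, and $\mathcal E\le N^2$. Choosing $N=\lceil M^{1/\lambda}\rceil$ gives $\Gamma^{\rm sh}\ge cM^{-2/\lambda}$.

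For $0<\lambda<\varphi_2$, let $\mathbf S$ be a circular sector with apex $0$, radius $N$ and a small fixed angle $\theta$. Put mass $1-\lambda$ at the apex and spread mass $\lambda$ uniformly on the other Gaussian integers in $\mathbf S$. For small $\theta$,

$$\delta^*\le(1-\lambda)\Big(\frac14+\frac\theta{2\pi}\Big)+\lambda<\delta.$$

The entropy is at least $\lambda\log(cN^2)$ and $\mathcal E\le N^2$, so $\Gamma^{\rm sh}\ge cM^{-1/\lambda}$.

Letting $\lambda$ increase to its limit in each construction completes the proof. ∎
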